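\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[The Euler--Lagrange equation without a priori differentiability]
{The generalized fractional Euler--Lagrange equation without a priori
differentiability: the threshold order $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


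\begin{abstract}
We consider scalar variational problems whose Lagrangian depends on the
classical derivative, a generalized Caputo derivative of order $\alpha$,
and a generalized fractional integral, with kernels of power type.
The Euler--Lagrange equation of Odzijewicz, Malinowska and Torres was
derived under differentiability assumptions along the unknown solution.
We remove these assumptions when $\alpha<1/2$ and the weights $p,q$ of the
Caputo operator satisfy $p+q\neq0$. For every $C^2$ Lagrangian, the momentum
along any Lipschitz strong local extremizer is then locally absolutely
continuous in the open interval, and the equation holds almost everywhere.
No convexity, growth or Legendre condition is used. For the
Riemann--Liouville kernel we show that this absolute continuity can fail,
for global minimizers of smooth Lagrangians, whenever $\alpha>1/2$ or
$p=-q\neq0$. The order $\alpha=1/2$ with $p+q\ne0$ is left open.
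\end{abstract}

\maketitle

\section{Introduction}

Lagrangians containing both a classical and a fractional derivative were
proposed by Riewe \cite{Riewe} as models of dissipative systems.
Odzijewicz, Malinowska and Torres \cite{OMT} treated such problems by means
of the kernel operators of \cite{Agrawal}. They studied the functional
\begin{equation}
\label{eq:J}
\J[y]=\int_a^b F\bigl(t,y(t),y'(t),B_{P_1}^\alpha y(t),K_{P_2}^\beta y(t)\bigr)\,dt
\end{equation}
on Lipschitz functions with given end values. Their main theorem
\cite[Theorem~3.11]{OMT} states that an extremizer satisfies
\begin{equation}
\label{eq:EL}
\partial_2F-\frac{d}{dt}\partial_3F-A_{P_1^*}^\alpha\partial_4F
+K_{P_2^*}^\beta\partial_5F=0 .
\end{equation}
It assumes that, along the extremizer, the momentum $\partial_3F$ is
continuously differentiable, $\partial_4F$ is absolutely continuous, and
$A_{P_1^*}^\alpha\partial_4F$ is continuous.

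These are assumptions on the unknown solution. In the classical calculus of
variations the du Bois-Reymond lemma makes them unnecessary. Integral forms
of the equation play the same role when the Lagrangian contains one
fractional derivative and no classical one \cite{BF,LT,YYM}. For
\eqref{eq:J} the method gives less. Bourdin, Odzijewicz and Torres
\cite[Theorem~2]{BOT} obtained, in a Sobolev setting, that the \emph{sum}
\[
\partial_3F+K_{P_1^*}^{1-\alpha}\partial_4F
\]
is absolutely continuous. They recover \eqref{eq:EL} by assuming that each
summand is absolutely continuous \cite[Section~4.1]{BOT}. This is the
closest earlier result that we know. For the standard kernels it only shows
that the momentum is H\"older continuous of order $1-\alpha$. If
$\partial_3^2F$ is allowed to vanish, this regularity does not pass to $y'$,
so the usual bootstrap cannot start.

We prove that the two summands are nevertheless separately absolutely
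continuous inside $(a,b)$, provided $\alpha<1/2$ and the two weights in $P_1$
do not add up to zero (Theorem~\ref{thm:main}). Thus \eqref{eq:EL} holds
almost everywhere with none of the above assumptions along the solution,
and with no structural condition on $F$. We do ask more of the data than
\cite{OMT}: the Lagrangian is $C^2$ rather than $C^1$, and the kernels are
of power type, a class containing the Riemann--Liouville, tempered and
Hadamard kernels. As in \cite{OMT}, the extremizer is scalar and Lipschitz.
It may be global or strong local. For the Riemann--Liouville kernel we show
that, if $\alpha>1/2$ or the weights cancel, the momentum of a global
minimizer can have unbounded variation on a compact subinterval, although
$F$ is smooth. The two derivative terms of \eqref{eq:EL} are then not even
measures. For this kernel the question is therefore settled at every order
$\alpha\neq1/2$ (Corollary~\ref{cor:iff}). We do not decide the order $1/2$,
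nor absolute continuity up to the endpoints.

Section~\ref{sec:basic} recalls the operators and gives some estimates for
them. In Section~\ref{sec:main} we show that minimality forces $\partial_4F$
to be nearly an affine function of $y'$ on short intervals
(Lemma~\ref{lem:affine}). Negative and positive slopes are treated
separately (Lemmas~\ref{lem:neg} and \ref{lem:pos}), and an iteration gives
the theorem. Section~\ref{sec:ex} contains the counterexamples.
Several ideas are adapted from other settings. Exchanging pieces of a
minimizer to obtain a nearly minimizing competitor is in the spirit of
Mather's graph theorem \cite{Mather}. Comparison with translates is used for
nonlocal minimal sets in \cite{CSV}. The use of Kato's inequality
\cite{Kato} for $L_1$ estimates of monotone problems is classical,
cf.\ \cite{BS}.

\section{Basic notions}
\label{sec:basic}

We fix $\alpha,\beta\in(0,1)$ and put $s=1-\alpha$. The derivative of $F$ in
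its $i$th argument is $\partial_iF$. Functions on $[a,b]$ are extended by
zero, $\langle\cdot,\cdot\rangle$ is the $L_2$ product, and
\[
\Delta_hf(t)=f(t+h)-f(t),\qquad S_hf(t)=\frac1h\int_t^{t+h}f .
\]
Since $S_{2h}=(1+\frac12\Delta_h)S_h$, we have
\begin{equation}
\label{eq:S}
(S_h^2f)'=h^{-1}S_h\Delta_hf,\qquad
S_{2h}^2f-S_h^2f=\bigl(1+\tfrac14\Delta_h\bigr)S_h\,(S_h\Delta_hf).
\end{equation}
For an interval $I$, $nI$ is the concentric interval $n$ times as long.

\begin{definition}[\cite{Agrawal,OMT}]
For a parameter set $P=\langle a,t,b,p,q\rangle$ and a kernel $k_\varsigma$, let
\[
K_P^\varsigma f(t)=p\int_a^tk_\varsigma(t,\tau)f(\tau)\,d\tau
+q\int_t^bk_\varsigma(\tau,t)f(\tau)\,d\tau .
\]
The generalized Riemann--Liouville and Caputo derivatives are
$A_P^\alpha f=(K_P^{1-\alpha}f)'$ and $B_P^\alpha f=K_P^{1-\alpha}f'$.
The dual set is $P^*=\langle a,t,b,q,p\rangle$.
\end{definition}

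\begin{definition}[Kernel of power type]
A kernel $k_\varsigma$, $0<\varsigma<1$, is of \emph{power type} if
$k_\varsigma(t,\tau)=m(t,\tau)(t-\tau)^{\varsigma-1}$ for $\tau<t$, where
$m\in C^\infty([a,b]^2)$ and $m(t,t)\neq0$ for all $t$.
\end{definition}

The Riemann--Liouville kernel corresponds to $m=1/\Gamma(\varsigma)$.
By Fubini's theorem, $K_{P^*}^\varsigma$ is the adjoint of $K_P^\varsigma$.
The next two lemmas collect standard mapping properties, of the kind that
goes back to \cite{HL}.

\begin{lemma}
\label{lem:map}
Let $M$ be the integral operator on $[a,b]$ with kernel
$m_\pm(t,\tau)|t-\tau|^{\varsigma-1}$ for $\pm(t-\tau)>0$, where $m_\pm$ are
smooth and $0<\varsigma<1$.
\begin{enumerate}
\item[(i)] $M$ is bounded from $L_\infty$ to $C^\varsigma$. In particular it
takes weak$^*$ convergent sequences to uniformly convergent ones.
\item[(ii)] If $f$ is Lipschitz, then $(Mf)'\in C^\varsigma_{\rm loc}(a,b)$.
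\item[(iii)] If $m_\pm(t,t)\equiv0$ and $f\in L_\infty$, then $(Mf)'\in C^\varsigma$.
\item[(iv)] If $|f|\le1$ and $|\int_a^tf|\le r$ for all $t$, then
$|Mf|\le Cr^\varsigma$.
\item[(v)] If $\varsigma>1/2$, $\int f=0$, and $f$ is supported in an interval
of length $R$, then $\|Mf\|_2\le CR^{\varsigma-1/2}\|f\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel is $O(|t-\tau|^{\varsigma-1})$ and its first derivatives are
$O(|t-\tau|^{\varsigma-2})$. Hence a shift of one variable by $R$ changes it,
as a function of the other variable, by $O(R^\varsigma)$ in $L_1$ and, if
$\varsigma>1/2$, by $O(R^{\varsigma-1/2})$ in $L_2$. This gives (i) and (v).
For (iv), estimate directly on $|t-\tau|<r$ and integrate by parts elsewhere.
For (ii), take $t-\tau$ as the variable of integration and differentiate.
The result is $Mf'+\widetilde Mf$, with $\widetilde M$ of the same form as
$M$, plus boundary terms that are smooth in $(a,b)$. In (iii), the
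$t$-derivative of the kernel is again of the form considered.
\end{proof}

Given weights $p,q$, put $\kappa(x)=px^{s-1}$ for $x>0$,
$\kappa(x)=q|x|^{s-1}$ for $x<0$, and $\check\kappa(x)=\kappa(-x)$. Note that
$\|\Delta_h\kappa\|_1=C|h|^s$ and $\int\Delta_h\kappa=0$.
For $0\le\gamma<1$ we write $f\in\B^\gamma$ if $f\in L_\infty(a,b)$ and
\[
\int_T|\Delta_hf|\le C_T|h|^\gamma\qquad(h\in\R)
\]
for every compact interval $T\subset(a,b)$. These classes decrease as
$\gamma$ grows, and $\B^0=L_\infty$.

\begin{lemma}
\label{lem:besov}
Let $g\in\B^\gamma$. If $\gamma<\alpha$, then $\check\kappa*g\in\B^{s+\gamma}$.
If $\gamma>\alpha$, then $\check\kappa*g$ is locally absolutely continuous
in $(a,b)$.
\end{lemma}

\begin{proof}
We have $\Delta_h(\check\kappa*g)=\int\Delta_h\check\kappa(x)\,\Delta_{-x}g\,dx$
and $\|\Delta_{-x}g\|_{L_1(T)}\le C\min(|x|^\gamma,1)$. If $\gamma<\alpha$, then
$\int|\Delta_h\check\kappa(x)||x|^\gamma dx\le C|h|^{s+\gamma}$. If
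$\gamma>\alpha$, then $h^{-1}\Delta_h\check\kappa\to\check\kappa'$ in
$L_1(\min(|x|^\gamma,1)\,dx)$: the region $|x|\le2|h|$ contributes
$O(|h|^{\gamma-\alpha})$, and dominated convergence applies elsewhere.
So the difference quotients of $\check\kappa*g$ converge in $L_1(T)$.
\end{proof}

Let $\I f=|x|^{s-1}*f$ be the Riesz potential, so that
$\langle f,\I f\rangle=c\|f\|^2_{\dot H^{-s/2}}$ with $c>0$. Multiplication by
the indicator of a half-line is bounded on $H^\varsigma(\R)$ for
$0\le\varsigma<1/2$ \cite{Strichartz}. By scaling and duality it is bounded
on $\dot H^{-s/2}$. Hence, for bounded $\eta$ with compact support,
\begin{equation}
\label{eq:mult}
\langle|\eta|,\I|\eta|\rangle\le C\langle\eta,\I\eta\rangle
\quad\text{if $\eta$ changes sign only once.}
\end{equation}

The inverse of $\I$ is the fractional Laplacian
\[
\Lap f(t)=c_s\int_\R\frac{f(t)-f(\tau)}{|t-\tau|^{1+s}}\,d\tau,\qquad c_s>0,
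\]
which acts on bounded functions in the sense of distributions.

\begin{lemma}
\label{lem:kato}
Let $I$ be an interval of length $r$ and let $0<h\le r$. Let $\eta$ and
$\mu\ge0$ be bounded functions with compact support, and let $Q$ be Lipschitz
on $5I$. Suppose that
\begin{equation}
\label{eq:signcond}
(\I\eta+Q)\sign\eta\le\I\mu\quad\text{almost everywhere on }5I\cap\{|\eta|>\mu\}.
\end{equation}
Then
\[
\int_I|S_h\eta|\le C\Bigl(r^{-s}\|\I\eta\|_1+r^{2-s}\Lip Q+(r/h)^s\|\mu\|_1\Bigr).
\]
\end{lemma}

\begin{proof}
If $Y$ is bounded and continuous and $\Lap Y\in L_\infty$, then Kato's
inequality $\Lap Y^+\le1_{\{Y>0\}}\Lap Y$ holds in the sense of distributions.
Indeed, for smooth $Y$ and smooth convex $\Phi$, convexity gives
$\Lap\Phi(Y)\le\Phi'(Y)\Lap Y$ pointwise \cite{CC}. One applies this to
mollifications of $Y$, passes to the limit, and then lets $\Phi(x)$ tend to
$x^+$ through functions vanishing for $x\le0$.

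Extend $Q$ by a constant on each side of $5I$. Then
$|\Lap Q|\le q_0:=Cr^{1-s}\Lip Q$. Put $U=\I\eta+Q$ and
$Y_\pm=(\pm U-\I\mu)^+$. By \eqref{eq:signcond}, $\pm\eta\le\mu$ at almost every
point of $5I$ where $Y_\pm>0$. By Kato's inequality,
$m_\pm=q_0-\Lap Y_\pm$ are nonnegative measures in the interior of $5I$.

Let $\chi\ge0$ be a smooth cutoff at scale $r$, supported in that interior and
equal to $1$ on $4I$. Then $\int\Lap\chi=0$, $\|\Lap\chi\|_\infty\le Cr^{-s}$,
$\|\Lap\chi\|_1\le Cr^{1-s}$ and $\I|\Lap\chi|\le C$. Each of $Y_\pm$ differs from a
constant by at most $|\I\eta|+5r\Lip Q+\I\mu$. Therefore
\[
\int\chi\,dm_\pm\le C\bigl(r^{-s}\|\I\eta\|_1+r^{2-s}\Lip Q+\|\mu\|_1\bigr).
\]
The function $Z=U-Y_++Y_-$ satisfies $|Z|\le\I\mu$, and inside $5I$
\[
\eta=m_--m_+-\Lap Q+\Lap Z .
\]
It remains to estimate $S_h\Lap Z=(\Lap\phi_h)*Z$, where
$\phi_h=h^{-1}1_{[-h,0]}$. We have $\|\Lap\phi_h\|_1=Ch^{-s}$, and the integral of
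$\I\mu$ over any interval of length $r$ is at most $Cr^s\|\mu\|_1$. So
$\int_I|S_h\Lap Z|\le C(r/h)^s\|\mu\|_1$.
\end{proof}

\section{Main results}
\label{sec:main}

By Lemma~\ref{lem:besov}, our task is to show that $\partial_4F$, evaluated
along the extremizer, belongs to $\B^\gamma$ for some $\gamma>\alpha$.
Section~\ref{sec:problem} derives the basic consequences of minimality.
Sections~\ref{sec:affine}--\ref{sec:pos} assume membership in $\B^\gamma$ for
some $\gamma<\alpha$ and prepare a gain in the exponent that does not depend
on $\gamma$. The Euler--Lagrange equation is obtained in Section~\ref{sec:EL}.

\subsection{Fundamental problem}
\label{sec:problem}

Let $P_j=\langle a,t,b,p_j,q_j\rangle$, $j=1,2$.

\begin{definition}
A function $y:[a,b]\to\R$ is \emph{admissible} if it is Lipschitz and takes the
prescribed values $y(a)=y_a$, $y(b)=y_b$. It is a \emph{strong local minimizer}
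of \eqref{eq:J} if, for some $\delta_0>0$, we have $\J[y]\le\J[\tilde y]$ for all
admissible $\tilde y$ with $\|\tilde y-y\|_\infty<\delta_0$. A
\emph{strong local extremizer} is a strong local minimizer of $\J$ or of $-\J$.
\end{definition}

Until the end of the proof of Theorem~\ref{thm:main} we assume:
\begin{itemize}
\item[(H)] $F\in C^2([a,b]\times\R^4;\R)$, the kernels $k_{1-\alpha}$ and $k_\beta$
are of power type, $p_1+q_1\neq0$, and $\alpha<1/2$.
\end{itemize}
Let $y$ be a strong local minimizer, and write $K=K_{P_1}^{1-\alpha}$ and
$N=K_{P_2}^\beta$. We divide $K$ by the nonvanishing function $(p_1+q_1)m(t,t)$
and absorb this factor into $F$. This changes neither $\J$, nor $\partial_3F$,
nor $K^*\partial_4F$. Then
\[
Kf=\kappa*f+K_1f,\qquad \kappa(x)+\check\kappa(x)=|x|^{s-1},
\]
and Lemma~\ref{lem:map}(iii) applies to $K_1$ and $K_1^*$. We may suppose that
$(p_2,q_2)\ne(0,0)$, since otherwise we can freeze the last argument of $F$ at
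$0$ and choose any $P_2$.

Put $u=y'$, $w=Ku$, $z=Ny$ and $X(t)=(t,y(t),w(t),z(t))$. Write
$L(X,v)=F(X_1,X_2,v,X_3,X_4)$ and
\[
\pi=L_v(X,u),\qquad G=(G_1,\dots,G_4)=L_X(X,u),\qquad g=G_3 .
\]
Thus $\pi=\partial_3F$ and $g=\partial_4F$ along $y$. By Lemma~\ref{lem:map},
$w\in C^s$ and the other components of $X$ are locally Lipschitz. Below,
$T\subset(a,b)$ is a compact interval and $T'\subset(a,b)$ is a compact interval
containing $T$ in its interior. Constants may depend on the data and on
$y,T,T',\gamma$, but not on the small scales $r,h$.

For $\eta\in L_\infty$ with $\int\eta=0$, the corresponding increment of $X$ is
\[
\xi=(0,\xi_2,K\eta,N\xi_2),\qquad \xi_2(t)=\int_a^t\eta .
\]
The first variation $\int(\pi\eta+G\cdot\xi)$ vanishes. As in \cite{BOT}, the
du Bois-Reymond lemma gives
\begin{equation}
\label{eq:DBR}
\pi(t)+K^*g(t)=\text{const}+\int_a^t(G_2+N^*G_4)
\end{equation}
almost everywhere. We use the representative $\pi\in C^s[a,b]$ given by
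\eqref{eq:DBR}.

By a \emph{competitor} we mean a measurable family $\nu=(\nu_t)$ of probability
measures on a bounded interval such that $\eta(t)=\int v\,d\nu_t-u(t)$ satisfies
$\int\eta=0$ and $\|\xi_2\|_\infty<\delta_0$. Define
\begin{gather*}
\J[\nu]=\iint L(X+\xi,v)\,d\nu_t\,dt,\qquad
\vartheta(t)=\int L_X(X(t),v)\,d\nu_t-G(t),\\
E(t,v)=L(X(t),v)-L(X(t),u(t))-\pi(t)(v-u(t)),\\
W(t,\tau)=E(t,u(\tau))+E(\tau,u(t)).
\end{gather*}
For a pair of instants $t,\tau$ we write $[f]=f(\tau)-f(t)$.

\begin{lemma}
\label{lem:basic}
Every competitor satisfies
\begin{equation}
\label{eq:comp}
0\le\J[\nu]-\J[y]\le\iint E(t,v)\,d\nu_t\,dt+\int\vartheta\cdot\xi+C\|\xi\|_2^2 ,
\end{equation}
where $C$ depends on $\nu$ only through a bound for its support. For almost
every $t$ we have $E(t,\cdot)\ge0$. For $t,\tau$ outside a null set,
\begin{equation}
\label{eq:pair}
0\le W(t,\tau)=[u][\pi]-[G]\cdot[X]+O(|[X]|^2).
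\end{equation}
\end{lemma}

\begin{proof}
Every measurable family of probability measures on a bounded interval is the
Young measure of a uniformly bounded sequence of functions \cite{Pedregal}.
After adding constants that tend to zero, these functions are the derivatives
of admissible functions $y_n$. Then $y_n\to y+\xi_2$ uniformly, and
$\J[y_n]\to\J[\nu]$ by Lemma~\ref{lem:map}(i). This proves the first inequality.
The second follows from Taylor's formula in $X$ and the vanishing of the first
variation.

Given $v\in\R$ and a measurable set $A$, apply \eqref{eq:comp} to
\[
\nu_t=(1-\varepsilon1_A(t))\,\delta_{u(t)-\varepsilon c}
+\varepsilon1_A(t)\,\delta_{v-\varepsilon c},\qquad c=\frac1{b-a}\int_A(v-u).
\]
We get $\varepsilon\int_AE(t,v)\,dt\ge-C\varepsilon^2$ for small $\varepsilon>0$.
This yields the Weierstrass condition $E\ge0$. Finally,
\[
W=[u][\pi]-\bigl(L(X(\tau),u(\tau))-L(X(t),u(\tau))\bigr)
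+\bigl(L(X(\tau),u(t))-L(X(t),u(t))\bigr),
\]
and Taylor's formula gives \eqref{eq:pair}.
\end{proof}

\subsection{Affine approximation}
\label{sec:affine}

In this subsection and the next two, we assume that $g\in\B^\gamma$ with
$0\le\gamma<\alpha$. We put
\[
\sigma=\tfrac12-\alpha=s-\tfrac12>0,\qquad\text{so that}\qquad
\gamma+\sigma\le\frac{s+\gamma}{2}<\frac12<s .
\]
By \eqref{eq:DBR} and Lemma~\ref{lem:besov}, $\pi\in\B^{s+\gamma}$. As $2s>1$,
\eqref{eq:pair} gives $W\le C(|[\pi]|+|[g]|\,|t-\tau|^s+|t-\tau|)$ on $T'\times T'$.
Hence
\begin{equation}
\label{eq:W}
\int_{T'\cap(T'-h)}W(t,t+h)\,dt\le C|h|^{s+\gamma}.
\end{equation}
For small $r>0$, let $I_j=[t_j,t_j+r]$, $t_j=jr$, be the grid intervals that
meet $T$, and let
\[
\omega_j(t)=(1+|t-t_j|/r)^{s-3}.
\]

\begin{lemma}
\label{lem:affine}
There are uniformly bounded vectors $\bb_j,\cc_j\in\R^4$ such that
$G-\bb_ju-\cc_j$ has mean zero on $I_j$ and the numbers
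\[
D_j=r^{1+s}+\int_\R|G-\bb_ju-\cc_j|\,\omega_j
\]
satisfy $\sum_jD_j\le Cr^{\gamma+\sigma}$.
\end{lemma}

\begin{proof}
\emph{Step 1: nearly minimizing competitors.}
Let $\theta_j$ be any measurable functions, supported in $T'$, with
\begin{equation}
\label{eq:theta}
|\theta_j|\le\omega_j,\qquad\int\theta_j=\int\theta_ju=0 .
\end{equation}
Set
\[
\Pi(t,\tau)=\frac cr\sum_j\bigl(\theta_j^-(t)1_{I_j}(\tau)+1_{I_j}(t)\theta_j^+(\tau)\bigr).
\]
Then $0\le\Pi\le Cc\,r^{-1}(1+|t-\tau|/r)^{s-3}$. We fix $c>0$, independent of $r$
and of the $\theta_j$, so that $\int\Pi\,d\tau\le1$. For bounded $f$ and
$0\le\varsigma\le1$,
\begin{equation}
\label{eq:Pi}
\iint[f]\,\Pi=c\sum_j\int\theta_jf,\qquad
\frac1r\int_\R\Bigl(1+\frac{|h|}r\Bigr)^{s-3}|h|^\varsigma\,dh\le Cr^\varsigma .
\end{equation}
Define probability measures $\nu_t$ by
\[
\int\phi\,d\nu_t=\phi(u(t))+\int\bigl(\phi(u(\tau))-\phi(u(t))\bigr)\Pi(t,\tau)\,d\tau .
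\]
The $j$th term of $\Pi$ contributes to $\eta$ a function with zero integral and
modulus at most $C\omega_j$. Therefore $|\eta|\le C$ and
\[
|\xi_2(t)|\le Cr\sum_j(1+|t-t_j|/r)^{s-2}\le Cr .
\]
So $\nu$ is a competitor for small $r$. Moreover $|\xi_4|\le Cr$, and
$|\xi_3|\le Cr^s$ by Lemma~\ref{lem:map}(iv). We also have $|\vartheta|\le C$ and
$|\vartheta_3(t)|\le\int(|[g]|+C|t-\tau|^s)\Pi\,d\tau$. From \eqref{eq:comp},
\eqref{eq:W} and \eqref{eq:Pi} we get
\begin{equation}
\label{eq:cost}
0\le\J[\nu]-\J[y]\le C\iint\bigl(W+r^s|[g]|\bigr)\Pi+Cr\le Cr^{s+\gamma}.
\end{equation}

\emph{Step 2: their first variation.}
Fix $\varphi,\psi\in C_c^\infty(a,b)$ and put $t_\varepsilon=t+\varepsilon\psi(t)$.
We deform an admissible $\tilde y$ into the admissible function
$t_\varepsilon\mapsto\tilde y(t)+\varepsilon\varphi(t)$. Let $\mathsf k,\mathsf n$ be the
kernels of $K,N$ on $[a,b]^2$. The vector $X$ of the deformed function, at time
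$t_\varepsilon$, is
\begin{multline*}
X_\varepsilon\{\tilde y\}(t)=\Bigl(t_\varepsilon,\ \tilde y(t)+\varepsilon\varphi(t),\
\int\mathsf k(t_\varepsilon,\tau_\varepsilon)(\tilde y'+\varepsilon\varphi')\,d\tau,\\
\int\mathsf n(t_\varepsilon,\tau_\varepsilon)(\tilde y+\varepsilon\varphi)(1+\varepsilon\psi')\,d\tau\Bigr).
\end{multline*}
The quotient $(t_\varepsilon-\tau_\varepsilon)/(t-\tau)$ is smooth and positive for
small $\varepsilon$. Hence these kernels and their $\varepsilon$-derivatives have the
form required in Lemma~\ref{lem:map}. Deform the functions $y_n$ from the proof
of Lemma~\ref{lem:basic} and let $n\to\infty$. This gives
\[
\Phi(\varepsilon):=\iint L\Bigl(X_\varepsilon\{y+\xi_2\},
\frac{v+\varepsilon\varphi'}{1+\varepsilon\psi'}\Bigr)(1+\varepsilon\psi')\,d\nu_t\,dt\ge\J[y]
\]
for $|\varepsilon|\le\varepsilon_0$, with $\varepsilon_0$ independent of small $r$. Since
$|\Phi''|\le C$ and $\Phi(0)=\J[\nu]$, \eqref{eq:cost} implies
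\[
|\Phi'(0)|\le Cr^{(s+\gamma)/2}\le Cr^{\gamma+\sigma}.
\]

Let $V=\partial_\varepsilon X_\varepsilon\{y\}|_{\varepsilon=0}$. By Lemma~\ref{lem:map},
$V\in C^s(T')$, and $V$ changes by $O(r^s)$ if $y$ is replaced by $y+\xi_2$. Thus
$\Phi'(0)=\iint\Psi(t,v)\,d\nu_t\,dt+O(r^s)$, where
\[
\Psi(t,v)=L_X(X,v)\cdot V+L_v(X,v)\varphi'+\bigl(L(X,v)-vL_v(X,v)\bigr)\psi' .
\]
The same deformation applied to $y$ itself shows that $\int\Psi(t,u(t))\,dt=0$.
Since $\Psi(\cdot,v)\in C^s(T')$, uniformly for bounded $v$, we obtain
\[
\Phi'(0)=\iint[G\cdot V+\pi\varphi'+H\psi']\,\Pi+O(r^s),\qquad H=L(X,u)-u\pi .
\]
By the Weierstrass condition, $H=\min_{|v|\le\|u\|_\infty}(L(X,v)-v\pi)$ almost
everywhere. So $H$, like $\pi$, belongs to $C^s(T')$, and the last two terms in the
bracket contribute $O(r^s)$. By \eqref{eq:Pi},
\begin{equation}
\label{eq:dual}
\sum_j\int\theta_j\,G\cdot V\le Cr^{\gamma+\sigma}.
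\end{equation}

\emph{Step 3: duality.}
For scalar or vector valued $f$, consider the seminorms
\[
\|f\|_j=\inf_\cc\int_{T'}|f-\cc|\,\omega_j,\qquad d_j(f)=\inf_\bb\|f-\bb u\|_j .
\]
For scalar $f$, the Hahn--Banach theorem shows that $d_j(f)$ is the maximum of
$\int\theta_jf$ under \eqref{eq:theta}. Also
$d_j\bigl(G\cdot(V-V(t_j))\bigr)\le Cr^{1+s}$. So \eqref{eq:dual} gives
\[
\sum_jd_j\bigl(G\cdot V(t_j)\bigr)\le Cr^{\gamma+\sigma}.
\]

For each $t_0\in(a,b)$, the vectors $V(t_0)$ span $\R^4$ as $\varphi,\psi$ vary.
Indeed, the first component is $\psi(t_0)$. For $\psi=0$ the other components are
$\varphi(t_0)$, $K\varphi'(t_0)$ and $N\varphi(t_0)$. Away from $t_0$, these three
distributions are respectively zero, a nonintegrable function, and a nonzero
integrable function. Hence they are linearly independent. By continuity and
compactness, finitely many pairs $(\varphi,\psi)$ suffice to express the
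coordinate vectors at all points of $T'$, with bounded coefficients. Therefore
$\sum_jd_j(G)\le Cr^{\gamma+\sigma}$.

It remains to bound the coefficients. Since $|[G]|\le C(|[u]|+|t-\tau|^s)$ on $T'$,
we have $\|G\|_j\le C_0(\|u\|_j+r^{1+s})$. If an optimal $\bb$ in $d_j(G)$ has
$|\bb|>2C_0$, then $2C_0\|u\|_j\le\|G\|_j+d_j(G)$. This gives
$\|G\|_j\le d_j(G)+2C_0r^{1+s}$, and we take $\bb_j=0$. Otherwise we take
$\bb_j=\bb$. Let $\cc_j$ be the mean of $G-\bb_ju$ on $I_j$. It is bounded, and
optimal up to a constant factor. Finally, integration over $\R\setminus T'$ adds
at most $Cr^{3-s}\le Cr^{1+s}$ to $D_j$.
\end{proof}

We now tie a second scale $h$ to $r$ by setting
\begin{equation}
\label{eq:scales}
\delta=\tfrac12\min(\beta,\sigma),\qquad\rho=r^{\delta/2},\qquad h=\rho r .
\end{equation}
Since $r^\sigma\le\rho^4$, Lemma~\ref{lem:affine} gives in particular
\begin{equation}
\label{eq:D}
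\sum_jD_j\le Ch^\gamma\rho^\sigma .
\end{equation}

\subsection{Negative slopes}
\label{sec:neg}

Where $g$ and $u$ move in opposite directions, one lowers the nonlocal part of
\eqref{eq:comp} by grouping the larger values of $u$ together. Minimality
therefore limits such oscillations.

\begin{lemma}
\label{lem:neg}
For small $h>0$,
\[
\int_{T\cap\{\Delta_hg\,\Delta_hu<0\}}|\Delta_hg|\le Ch^\gamma\rho^\sigma\log(1/h).
\]
\end{lemma}

\begin{proof}
We may discard the points where $|\Delta_hg|<h^\gamma\rho^\sigma$. Note that
$h^s=o(h^\gamma\rho^\sigma)$ and $|\Delta_hg|\le C(|\Delta_hu|+h^s)$. Given a small
constant $c_0>0$, the remaining points thus fall into $O(\log(1/h))$ sets
$\Sigma_\Lambda$ on which
\[
\Lambda\le-\frac{\Delta_hg}{\Delta_hu}<(1+c_0)\Lambda,
\qquad\text{where}\quad ch^\gamma\rho^\sigma\le\Lambda\le C .
\]
Fix $\Lambda$ and put $R=\max\{r,(\Lambda/C_1)^{1/\alpha}\}$, with a large constant
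$C_1$. Then $R$ is as small as we wish, and $\Lambda\le C_1R^\alpha$. Cover $T$ by
consecutive intervals $I$ of length $R$, taking the $I_j$ if $R=r$. Let
$m=\int_{I\cap\Sigma_\Lambda}|\Delta_hu|$. We claim that
\begin{equation}
\label{eq:claim}
\Lambda m\le CR^\alpha\Bigl(h+\Bigl(\int_IW(t,t+h)\,dt\Bigr)^{1/2}\Bigr)+CD_j ,
\end{equation}
the last term being present only if $R=r$ and $I=I_j$.

This is clear if $m\le6h\|u\|_\infty$. Otherwise there are a point $t^*$ and subsets
$A_1\subset(-\infty,t^*-h)$ and $A_2\subset(t^*,\infty)$ of $I\cap\Sigma_\Lambda$ with
$\int_{A_i}|\Delta_hu|=m/3$. Starting from $\nu_t=\delta_{u(t)}$, we build a competitor
as follows. For $t\in A_1$, take the one of the instants $t,t+h$ at which $u$ is
smaller, and at that instant move probability $1/2$ to the larger of the two
values. For $t\in A_2$, take the instant at which $u$ is larger, and move
probability $1/2$ to the smaller value. No instant is used more than twice.

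We have $\eta\ge0$ to the left of $t^*$ and $\eta\le0$ to the right. Also
$\int\eta=0$ and $\|\eta\|_1=m/3\le CR$. Each move changes $v$ by $\pm\Delta_hu$ and
$L_X$ by $\pm\Delta_hG+O(h^s)$. All moves at one instant go in the same direction.
Hence, for small $h$,
\[
|\vartheta|\le C|\eta|,\qquad|\vartheta_3+\Lambda\eta|\le2c_0\Lambda|\eta| .
\]
The support of $\eta$ has diameter at most $2R$. For small $c_0$ and $R$,
\eqref{eq:mult} gives
\[
\int\vartheta_3K\eta\le-\frac\Lambda2\langle\eta,\I\eta\rangle
+C(c_0+R)\Lambda\langle|\eta|,\I|\eta|\rangle\le-c\Lambda R^{-\alpha}m^2 .
\]
The function $\xi_2$ is bounded by $m$ and supported in an interval of length
$2R$. So $|\xi_4|\le CR^\beta m$. By Lemma~\ref{lem:map}(v),
$\|\xi_3\|_2\le CR^\sigma m$. Now \eqref{eq:comp} yields
\begin{equation}
\label{eq:neg}
c\Lambda R^{-\alpha}m^2\le\int_IW(t,t+h)\,dt+CR^\delta m^2+\Bigl|\int\vartheta_2\xi_2\Bigr|,
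\end{equation}
with $c,C$ independent of $C_1$.

If $R>r$, then $\Lambda R^{-\alpha}=C_1$. The last two terms of \eqref{eq:neg} are at
most $Cm^2$, so they are absorbed for large $C_1$, and \eqref{eq:claim} follows.
If $R=r$, then $\Lambda r^{-\alpha}\ge c\rho^{\alpha+\sigma}=cr^{\delta/4}$, so the term
$CR^\delta m^2$ is absorbed for small $r$. Moreover
$\|\vartheta_2-(\bb_j)_2\eta\|_1\le CD_j$ and $\int\eta\xi_2=\frac12\int(\xi_2^2)'=0$.
Hence the last term of \eqref{eq:neg} is at most $CmD_j$. Since
$\Lambda\le C_1r^\alpha$, we get \eqref{eq:claim} again.

Sum \eqref{eq:claim} over the $O(1/R)$ intervals, and use the Cauchy--Schwarz
inequality, \eqref{eq:W}, \eqref{eq:D} and $R\ge r$:
\[
\int_{\Sigma_\Lambda}|\Delta_hg|\le C\bigl(hR^{-s}+R^{-\sigma}h^{\gamma+\sigma}+h^\gamma\rho^\sigma\bigr)
\le Ch^\gamma\rho^\sigma .
\]
Summation over $\Lambda$ finishes the proof.
\end{proof}

\subsection{Positive slopes}
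\label{sec:pos}

Let $\lambda_j=(\bb_j)_3$ be the approximate slope of $g$ as a function of $u$
near $I_j$.

\begin{lemma}
\label{lem:pos}
For small $h>0$,
\[
\sum_{\lambda_j>0}\int_{I_j}|S_h\Delta_hg|\le Ch^\gamma\rho^\sigma .
\]
\end{lemma}

\begin{proof}
Let $\bar u_j,\bar g_j$ be the means of $u,g$ on $I_j$, and let
\[
M_j=r^{2-s}+\int_\R|g-\bar g_j|\,(1+|t-t_j|/r)^{s-2}\,dt .
\]
Since $\gamma<1-s$,
\begin{equation}
\label{eq:M}
\sum_jM_j\le Cr^{1-s}+\frac Cr\int_\R(1+|x|/r)^{s-2}|x|^\gamma\,dx\le Cr^\gamma .
\end{equation}
Fix $j$ with $\lambda_j>0$ and drop the index $j$, except in $t_j$. Subscripts on
$\bb$, $\cc$ and $e=G-\bb u-\cc$ now denote components. We have
$g-\bar g=\lambda(u-\bar u)+e_3$, and so $\lambda\int|u-\bar u|\,\omega\le M+D$.
Let $\chi$ be the indicator of $9I$, and put
\[
\eta=\lambda\Delta_h\bigl(\chi(u-\bar u)\bigr),\qquad U_0=\bb\cdot\Delta_hX-\Delta_h\pi .
\]
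Then $\eta=\lambda\Delta_hu$ on $5I$, and $\|\I\eta\|_1\le Ch^s(M+D)$. We shall
verify \eqref{eq:signcond}. All pointwise relations below are on $5I$.

By \eqref{eq:DBR} and $\int\Delta_h\kappa=0$,
\[
U_0=\lambda\,\Delta_h\kappa*(u-\bar u)+\Delta_h\check\kappa*(g-\bar g)+\int_t^{t+h}(\ell-e_2),
\]
where
\[
\ell=\bb_1-\cc_2+\bb_4z'-N^*G_4+\lambda(K_1u)'+(K_1^*g)' .
\]
By Lemma~\ref{lem:map}, $\ell$ is bounded in $C^\delta(T')$, uniformly in $j$ and $r$.
Split both convolutions by means of $\chi$ and use
$\kappa+\check\kappa=|x|^{s-1}$. This gives $U_0=\I\eta+Q+\mathcal R$, with
\begin{align*}
Q&=h\ell(t_j)+\lambda\,\Delta_h\kappa*\bigl((1-\chi)(u-\bar u)\bigr)
+\Delta_h\check\kappa*\bigl((1-\chi)(g-\bar g)\bigr),\\
\mathcal R&=\check\kappa*\Delta_h(\chi e_3)+\int_t^{t+h}\bigl(\ell-\ell(t_j)-e_2\bigr).
\end{align*}
As $|\kappa''(x)|\le C|x|^{s-3}$, we have $\Lip Q\le Chr^{s-3}(M+D)$.
Next, $|\check\kappa(x)|\le C|x|^{s-1}$ and $\I1_{5I}\ge cr^s$. Hence
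$|\mathcal R|\le\I\mu_1$, where
\[
\mu_1=C\bigl(|\Delta_h(\chi e_3)|+\chi|e_2|+r^{1-s+\delta}1_{5I}\bigr),
\qquad\|\mu_1\|_1\le C(D+r^\delta M).
\]
In the same way, $\Delta_h\pi=-\Delta_h\check\kappa*(g-\bar g)+O(h)$. Both the term
$O(h)$ and the contribution of $(1-\chi)(g-\bar g)$ are at most $Cr^{s-1}M$. So
$|\Delta_h\pi|+h\le\I\mu_2$, where
\[
\mu_2=C\bigl(|\Delta_h(\chi(g-\bar g))|+r^{-1}M1_{5I}\bigr),\qquad\|\mu_2\|_1\le CM .
\]

Insert $\Delta_hG=\bb\Delta_hu+\Delta_he$ into \eqref{eq:pair}. This gives
\[
U_0\,\Delta_hu\le(|\Delta_he|+Ch^s)\,|\Delta_hX| .
\]
By the definition of $U_0$, we have $\lambda|\Delta_hX|\le|U_0|+|\Delta_h\pi|+Ch$.
Put $\mu_0=r^{-\delta}(|\Delta_he|+Ch^s)1_{5I}$. Then
\[
\eta\,U_0\le r^\delta\mu_0\bigl(|U_0|+C\I\mu_2\bigr).
\]
If $r^\delta\le1/2$, it follows that $U_0\sign\eta\le2Cr^\delta\I\mu_2$ wherever
$|\eta|>\mu_0$. Hence \eqref{eq:signcond} holds with
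\[
\mu=\mu_0+\mu_1+2Cr^\delta\mu_2,\qquad\|\mu\|_1\le C(r^{-\delta}D+r^\delta M).
\]
Since $\Delta_hg=\eta+\Delta_he_3$, Lemma~\ref{lem:kato} gives
\[
\int_I|S_h\Delta_hg|\le C\rho^s(M+D)+C\rho^{-s}(r^{-\delta}D+r^\delta M).
\]
By \eqref{eq:M}, Lemma~\ref{lem:affine} and \eqref{eq:scales}, the sum over $j$ is
at most
\[
Cr^\gamma(\rho^s+\rho^{-s}r^\delta)=Ch^\gamma(\rho^{s-\gamma}+\rho^{2-s-\gamma})
\le Ch^\gamma\rho^\sigma .\qedhere
\]
\end{proof}

\subsection{The Euler--Lagrange equation}
\label{sec:EL}

\begin{theorem}
\label{thm:main}
Let $0<\alpha<1/2$, $0<\beta<1$ and $p_1+q_1\neq0$. Let the kernels $k_{1-\alpha}$
and $k_\beta$ be of power type, and let $F\in C^2([a,b]\times\R^4;\R)$. If the
scalar Lipschitz function $y$ is a strong local extremizer of \eqref{eq:J},
then along $y$ each of the functions
\[
\partial_3F\qquad\text{and}\qquad K_{P_1^*}^{1-\alpha}\partial_4F
\]
is absolutely continuous on every compact subinterval of $(a,b)$, the first one
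after modification on a null set. The Euler--Lagrange equation \eqref{eq:EL}
holds almost everywhere in $(a,b)$.
\end{theorem}

\begin{proof}
Replacing $F$ by $-F$ if necessary, we may assume that $y$ is a minimizer.
Suppose that $g\in\B^\gamma$ for some $0\le\gamma<\alpha$.

If $\lambda_j\le0$, then $|\Delta_hg|\le|\Delta_h(g-\lambda_ju)|$ at every point where
$\Delta_hg\,\Delta_hu\ge0$. For such $j$,
\[
\int_{I_j}|S_h\Delta_hg|\le CD_j+\int_{3I_j\cap\{\Delta_hg\,\Delta_hu<0\}}|\Delta_hg| .
\]
Sum these bounds, using \eqref{eq:D} and Lemma~\ref{lem:neg} on a slightly larger
interval, and add the estimate of Lemma~\ref{lem:pos}. Since
$\rho\le h^{\delta/3}$, we obtain
\[
\int_T|S_h\Delta_hg|\le Ch^\gamma\rho^\sigma\log(1/h)\le Ch^{\gamma'},
\qquad\gamma'=\gamma+\sigma\delta/4,
\]
for every $T$ and all small $h>0$. Now use \eqref{eq:S}. The first identity gives
$\|\Delta_hS_h^2g\|_{L_1(T)}\le Ch^{\gamma'}$. The second, summed over the scales
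$h/2,h/4,\dots$, gives $\|g-S_h^2g\|_{L_1(T)}\le Ch^{\gamma'}$. As $T$ is arbitrary,
$g\in\B^{\gamma'}$.

The gain $\sigma\delta/4$ does not depend on $\gamma$. Starting from $g\in\B^0$, we
thus reach every $\gamma<\alpha$, and then some $\gamma>\alpha$. By
Lemmas~\ref{lem:besov} and \ref{lem:map}(iii), $K^*g$ is locally absolutely
continuous. By \eqref{eq:DBR}, so is $\pi$. Differentiating \eqref{eq:DBR} term by
term gives \eqref{eq:EL}.
\end{proof}

\begin{corollary}
Let $0<\alpha<1/2$, $0<\beta<1$ and $F\in C^2$. Every scalar Lipschitz strong local
extremizer of
\[
\int_a^bF\bigl(t,y,y',{}_a^CD_t^\alpha y,{}_aI_t^\beta y\bigr)\,dt,
\]
with the standard left Caputo derivative and left Riemann--Liouville integral,
satisfies
\[
\partial_2F-\frac d{dt}\partial_3F+{}_tD_b^\alpha\partial_4F+{}_tI_b^\beta\partial_5F=0
\]
almost everywhere. Each term is locally integrable in $(a,b)$.
\end{corollary}

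\begin{proof}
Apply Theorem~\ref{thm:main} with the Riemann--Liouville kernels and
$P_1=P_2=\langle a,t,b,1,0\rangle$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also applies when $y(a)$ is free, because such an
extremizer is an extremizer for its own end values. In that case the first
variation shows that the constant in \eqref{eq:DBR} is zero. So the natural
boundary condition of \cite[Theorem~3.17]{OMT} holds, for the continuous
representative of $\partial_3F$.
\end{remark}

\section{Illustrative examples}
\label{sec:ex}

We give two examples, which show that the restrictions on the weights and on the
order are needed. The kernel is that of Riemann--Liouville, and $F$ does not
depend on its last argument. Absorbing constants into $F$, we write
$Ku=\kappa*u$. The Fourier transform of $\kappa$ is
\[
\hat\kappa(k)=\Gamma(s)\bigl(p(ik)^{-s}+q(-ik)^{-s}\bigr),
\]
which is smooth and nonzero for $k\ne0$ if $(p,q)\neq(0,0)$. After an affine change
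of variable we may take $[a,b]=[-1,1]$. The letters $v,w$ stand for the third and
fourth arguments of $F$.

\begin{example}[Cancelling weights]
\label{ex:null}
Let $0<\alpha<1$, $p=-q\neq0$ and $F=vw$. Then $K^*=-K$, so $\J\equiv0$. Every
Lipschitz function is thus a global minimizer for its own end values, and
$\partial_3F=Ky'$. Let $T=[-\frac12,\frac12]$. If $Ku$ had bounded variation on $T$ for
all $u\in L_\infty$, then $K:L_\infty\to BV(T)$ would be bounded by the closed graph
theorem. But $Ke^{ikt}=\hat\kappa(k)e^{ikt}+O(1/k)$ uniformly on $T$, and this
function has variation at least $ck^\alpha$ for large $k$. So the conclusion of
Theorem~\ref{thm:main} fails for some minimizer.

For $p=q\ne0$ and $y=(y_1,y_2)$, the same argument applies to $F=v_1w_2-v_2w_1$.
Hence the theorem does not extend, as stated, to vector valued functions.
\end{example}

\begin{example}[Orders above $1/2$]
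\label{ex:osc}
Let $1/2<\alpha<1$, so that $s<1/2$. Let $p+q\ne0$, normalized to $p+q=1$. Take a
smooth convex function $f\ge0$ that vanishes exactly on $[-1,1]$ and has $f''(v)=1$
for $|v|\ge2$. Take an even integer $n$ with $n(1/s-2)>1$, and let
\[
F=f(v)+\tfrac12w^2-\mu(t)vw,\qquad\mu(t)=\varepsilon t^n,\qquad y(-1)=y(1)=0 .
\]
We claim that, for small $\varepsilon>0$, there is a Lipschitz global minimizer whose
momentum has unbounded variation on every interval $(0,d)$.

\emph{Step 1: existence.}
Minimize over $u=y'\in L_2$ with $\int u=0$. We have
$F\ge f(v)-\varepsilon^2v^2+w^2/4$, the function $f$ is convex, and $K$ is compact on
$L_2$. So the direct method gives a minimizer $u$. Put $w=Ku$. Comparison with $0$
gives $\|u\|_2\le C$ and $\|w\|_2\le C\varepsilon$. In this step and the next, constants
do not depend on $\varepsilon$. The first variation yields
\begin{equation}
\label{eq:exEL}
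\pi:=f'(u)-\mu w=c-K^*g,\qquad g=w-\mu u ,
\end{equation}
and integration shows that $|c|\le C$. Since $|u|\le C(1+|f'(u)|)$, finitely many
applications of Young's convolution inequality give $\|u\|_\infty\le C$. Thus $y$ is
a Lipschitz global minimizer. The operator $K$ is injective, because
$2\langle u,Ku\rangle=\langle u,\I u\rangle$. Hence $u\to0$ weakly as $\varepsilon\to0$.

\emph{Step 2: local averages of $u$.}
Put $r(t)=\mu(t)^{1/s}$. We show that, for some $A>0$ and all small $\varepsilon$,
\begin{equation}
\label{eq:avg}
|S_{Ar(t)}^2u(t)|\le\tfrac12\qquad\text{for all small }t>0 .
\end{equation}
Let $\widetilde\I$ be convolution with $\check\kappa*\kappa=c_1|x|^{2s-1}$, where $c_1>0$.
The difference $\widetilde\I u-K^*w$ involves only the values of $\kappa*u$ outside
$[-1,1]$, so it is uniformly Lipschitz on $[-\frac34,\frac34]$. As $\mu$ is Lipschitz,
\[
|\Delta_h(\mu w)|+|\Delta_hK^*(\mu u)|\le C(h+\mu h^s)\quad\text{on }[-\tfrac12,\tfrac12]
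\]
for small $h$. Since $f'$ is monotone, \eqref{eq:exEL} gives on this interval
\begin{equation}
\label{eq:mono}
\Delta_hu\cdot\widetilde\I\Delta_hu\le C(h+\mu h^s).
\end{equation}

Fix small $t,h>0$ such that $\varrho=h^{1-2s}+\mu(t)h^{-s}$ is small, and put
$M=\varrho^{-1/3}$. Let $\chi$ be a smooth cutoff around $t$ at scale $Mh\le h^{2/3}$,
equal to $1$ on $[t,t+3h]$. By \eqref{eq:mono},
$\langle\chi^2\Delta_hu,\widetilde\I\Delta_hu\rangle\le CM^2\varrho\,h^{1+2s}$. This pairing
differs from $\langle\chi\Delta_hu,\widetilde\I(\chi\Delta_hu)\rangle$ by
\[
\frac{c_1}2\iint(\chi(x)-\chi(x'))^2|x-x'|^{2s-1}\Delta_hu(x)\Delta_hu(x')\,dx\,dx' .
\]
The mixed second derivative of this kernel has $L_1(\R^2)$ norm $C(Mh)^{2s-1}$, which
is finite because $0<2s<1$. Moving both differences onto the kernel, we bound the
double integral by $Ch^2(Mh)^{2s-1}$. Consequently
\[
\|\chi\Delta_hu\|_{\dot H^{-s}}^2\le Ch^{1+2s}(M^2\varrho+M^{2s-1})
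\le Ch^{1+2s}\varrho^{(1-2s)/3}.
\]
Since $\|h^{-1}1_{[0,h]}\|_{\dot H^s}^2=Ch^{-1-2s}$, we get
$|S_h\Delta_hu|\le C\varrho^{(1-2s)/6}$ on $[t,t+2h]$. By \eqref{eq:S}, the same bound
holds for $|S_{2h}^2u(t)-S_h^2u(t)|$.

Sum over $h=2^iAr(t)\le h_0$, $i\ge0$. The total is at most $1/4$ if $A$ is large and
$h_0$ is small. By Step~1, $|S_h^2u|\le1/4$ for all $h\in[h_0,2h_0]$ if $\varepsilon$ is
small. This proves \eqref{eq:avg}. We now fix $\varepsilon$.

\emph{Step 3: blow-up.}
Suppose that $\pi$ has bounded variation on some $(0,d)$. By the weak type
inequality for the maximal function of the measure $|d\pi|$, there are points
$t_k\downarrow0$ with
\[
|\pi(t)-\pi(t_k)|\le C|t-t_k|/t_k\qquad(0<t<d).
\]
Put $\mu_k=\mu(t_k)$ and $r_k=r(t_k)$. By the choice of $n$, $r_k=o(t_k\mu_k^2)$. Hence,
locally uniformly in $x$,
\begin{equation}
\label{eq:flat}
\pi(t_k+r_kx)-\pi(t_k)=o(\mu_k^2),\qquad\mu(t_k+r_kx)-\mu_k=o(\mu_k^2).
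\end{equation}
Define
\begin{gather*}
U_k(x)=u(t_k+r_kx),\qquad W_k(x)=\frac{w(t_k+r_kx)-w(t_k)}{\mu_k},\\
Z_k(x)=\frac{g(t_k+r_kx)-w(t_k)}{\mu_k}.
\end{gather*}
Recall that $w\in C^s[-1,1]$ and $r_k^s=\mu_k$. Along a subsequence, $U_k\to U$
weakly$^*$ and $W_k\to W$ locally uniformly. Also $|Z_k(x)|\le C(1+|x|^s)$ on $\R$, and
$Z_k\to Z=W-U$ weakly$^*$ on bounded sets. By \eqref{eq:exEL},
\[
\frac{\pi(t_k+r_kx)-\pi(t_k)}{\mu_k^2}=-\int_\R\bigl(\kappa(x'-x)-\kappa(x')\bigr)Z_k(x')\,dx' .
\]
The integrand is $O(|x'|^{2s-2})$ at infinity, so we can pass to the limit:
\[
\int_\R\bigl(\kappa(x'-x)-\kappa(x')\bigr)Z(x')\,dx'=0\qquad(x\in\R).
\]
Integrating against a Schwartz function $\psi(x)$ with $\int\psi=0$ gives
$\langle\kappa*\psi,Z\rangle=0$. Since $\hat\kappa$ does not vanish, $\hat Z$ is supported at
the origin. So $Z$ is a polynomial, and by its growth it is constant. Thus
$U=W+\text{const}$, and $U$ is continuous.

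By \eqref{eq:exEL} and \eqref{eq:flat}, there are constants $c_k$ such that
\[
\mu_k^{-2}f'(U_k)=c_k+W_k+o(1)
\]
locally uniformly. We may assume that $c_k\to c_\infty\in[-\infty,\infty]$. Then $U\ge1$
where $c_\infty+W>0$, and $U\le-1$ where $c_\infty+W<0$. By \eqref{eq:avg},
$|S_A^2U(0)|\le1/2$, so $U$ takes some value $U_0\in[-\frac12,\frac12]$. On the open set
$\{|U|<1\}$ we have $W=-c_\infty$, and hence $U=U_0$. By connectedness, $U\equiv U_0$ and
$W\equiv-c_\infty$. Therefore $f'(U_k)=o(\mu_k^2)$ locally uniformly.

\emph{Step 4: instability.}
Choose $\zeta\in C_c^\infty(\R)$ with $\int\zeta=0$, $|\zeta|\le1/4$ and
\[
\mathcal Q(\zeta):=\tfrac12\|\kappa*\zeta\|_{L_2(\R)}^2-\langle\zeta,\kappa*\zeta\rangle<0 .
\]
This is possible because, under $\zeta(x)\mapsto\zeta(\lambda x)$, the two positive terms
scale like $\lambda^{-1-2s}$ and $\lambda^{-1-s}$. Put
\[
\eta_k=a_k\zeta^+(1-U_k)-b_k\zeta^-(1+U_k),
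\]
where $a_k,b_k$ are chosen so that the two terms have integrals $\int\zeta^+$ and
$\int\zeta^-$. Then $a_k\to(1-U_0)^{-1}$, $b_k\to(1+U_0)^{-1}$, $\int\eta_k=0$, and
$\eta_k\to\zeta$ weakly$^*$, with supports in a fixed interval. By Plancherel's theorem,
$\kappa*\eta_k\to\kappa*\zeta$ in $L_2(\R)$. For large $k$, the value $U_k+\eta_k$ is at
each point a convex combination of $U_k$ and one of $\pm1$. So
$f(U_k+\eta_k)\le f(U_k)$.

Let $\eta(t)=\eta_k((t-t_k)/r_k)$. By \eqref{eq:exEL}, replacing $u$ by $u+\eta$ changes
$\J$ by
\[
\int_{-1}^1\Bigl(f(u+\eta)-f(u)-f'(u)\eta+\tfrac12(K\eta)^2-\mu\eta K\eta\Bigr)dt
\le\mu_k^2r_k\bigl(\mathcal Q(\zeta)+o(1)\bigr).
\]
This is negative for large $k$, which contradicts minimality and proves the claim.
By \eqref{eq:exEL}, $K^*g$ also has unbounded variation on every $(0,d)$.
\end{example}

\begin{corollary}
\label{cor:iff}
Consider \eqref{eq:J} with the Riemann--Liouville kernels, $(p_1,q_1)\neq(0,0)$ and
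$\alpha\neq1/2$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $F\in C^\infty$ and all end values, the momentum $\partial_3F$ along
every scalar Lipschitz global minimizer agrees almost everywhere with a locally
absolutely continuous function on $(a,b)$.
\item[(ii)] $\alpha<1/2$ and $p_1+q_1\neq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (i). If (ii) fails, then
Example~\ref{ex:null} or Example~\ref{ex:osc} contradicts (i).
\end{proof}

\end{document}
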